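# Exploring Block and Low-Rank MDPs via Value Posteriors: Exact Marginals Fail, Second Moments Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the posterior of the optimal value function does an agent need in order to explore? We study this question in episodic problems with rich observations. The environment is drawn from a finitely supported prior, which the agent can access only through exact posterior summaries of the optimal Q-function. We first show that per-state posteriors, the objects that Bayesian and Wasserstein Q-Learning approximate, are insufficient. For every agent that receives them, there is a prior over block MDPs, with polynomially many latent states and entropy at most the horizon, under which regret is linear for exponentially many episodes. We then show that second moments across pairs of states are sufficient. For block MDPs, our algorithm, *Pairwise Q-Learning*, has Bayesian regret $\widetilde{\mathcal O}(\sqrt T)$ and runs in polynomial time given these moments. For low-rank MDPs with unknown features, the same moments yield a policy that is near-optimal in expectation after polynomially many episodes, using exponential computation. Both bounds are polynomial in the entropy of the prior and independent of the number of observations.

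## 1 Introduction

A long line of work in Reinforcement Learning (RL) explores by attaching a posterior distribution to each action value [1, 2, 3, 4]. Wasserstein Q-Learning [WQL, 1] is a clear example. It propagates these *Q-posteriors* with Wasserstein barycenters, and it either maximizes an upper quantile or plays each action with its probability of being optimal. The appeal of this design is that a function approximator can output a Q-posterior at a state that has never been seen. However, the guarantee in [1] concerns a modified algorithm that counts visits, and it gives nothing when states do not repeat.

One may hope that better inference would close this gap, so we consider the case in which inference is perfect. An agent facing an enormous observation space is handed the exact Q-posteriors. Can it explore efficiently? If not, what else should it be told?

We answer both questions for block and low-rank MDPs with horizon $H$ and a finitely supported prior of entropy $\Gamma$. The posterior summary is the agent's only access to the prior.

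- **One state at a time is not enough** (Theorem 3.1). An agent may receive the exact posterior of $q^*(s,\cdot)$ for every state $s$ at every step, and have unlimited memory and computation. On some prior over block MDPs it still needs $2^{\Omega(H)}$ episodes.
- **Two states at a time are enough for block MDPs** (Theorem 5.1). Given the posterior moments $\mathbb E[q^*(s,a)q^*(s',a')]$, a polynomial-time variant of Q-learning has Bayesian regret $\widetilde{\mathcal O}(H\sqrt{|\mathcal A|n(nH+\Gamma)T})$. Here $n$ bounds the number of latent state-action pairs per layer. The map from observations to latent states may itself be uncertain.
- **They are statistically enough for low-rank MDPs** (Theorem 5.2). At rank $d$, expected suboptimality $\epsilon$ is reached after $\mathrm{poly}(d,|\mathcal A|,H,\Gamma,1/\epsilon)$ episodes. This second algorithm is not computationally efficient.

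The results have a reading in terms of optimal transport. The Wasserstein distance compares two Q-posteriors under the most favorable coupling. Our algorithm compares them under the coupling that the posterior actually induces, and the difference is worth an exponential factor.

Section 3 defines the two summaries and states the lower bound. Section 4 presents Pairwise Q-Learning, Section 5 gives the upper bounds, and Section 6 discusses earlier work. All proofs are in the appendices.

## 2 Preliminaries

**Markov Decision Processes** We consider episodic MDPs with a finite action set $\mathcal A$ and finite, arbitrarily large state layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, followed by a terminal state. An MDP $M$ assigns to each pair $z=(s,a)$ a joint law $\mathcal P_M(z)$ of the reward and the next state. Rewards lie in a finite subset of $[0,1]$, and their sum along any trajectory, from any state, is at most one. Hence the optimal value functions $q^*_M$ and $v^*_M$ take values in $[0,1]$. We omit the subscript for the true MDP.

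**Block and Low-Rank MDPs** We say that $M$ has *width* $n$ if, in each layer, $\mathcal P_M(z)$ takes at most $n$ distinct values. It has *rank* $d$ if, in each layer, these vectors span a space of dimension at most $d$. In a block MDP [11], each observed state determines a latent state, which governs rewards and transitions. With $L$ latent states per layer, the width is at most $L|\mathcal A|$. Rank $d$ is the low-rank condition of [13], imposed on the reward and the next state jointly. Different MDPs may have different decoders and features, and the agent is given none of them.

**Priors and Regret** The true MDP $M$ is drawn from a finitely supported prior $\rho$ with Shannon entropy at most $\Gamma$. The agent plays $T$ episodes, whose steps are numbered $t=1,\dots,TH$. At step $t$ it plays $Z_t=(S_t,A_t)$ and observes a reward $R_t$ and a next state $S_t'$.

Let $\mathcal F_t$ be the history before $A_t$ is drawn, $\rho_t$ the posterior given $\mathcal F_t$, and $\mathbb E_t$ the expectation under $\rho_t$. Given $\mathcal F_t$, the agent's choices at step $t$ are independent of $M$. The Bayesian regret is

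$$\mathrm{Reg}(T)=\mathbb E\Big[Tv^*(s_1)-\sum_t R_t\Big]=\mathbb E\sum_t\big(v^*(S_t)-q^*(Z_t)\big).$$

The notation $\widetilde{\mathcal O}$ hides logarithmic factors, none of which involves the number of states.

## 3 What Do Q-Posteriors Leave Out?

### 3.1 Two Summaries of the Posterior

An agent knows the state and action spaces, $T$, $\Gamma$, and a bound on the width or rank. It observes its own transitions. All its other knowledge of $\rho$ comes from one of the following summaries, which it may store.

**Definition 3.1** (Marginal agent). *At each step $t$, a* marginal agent *receives, for every state $s$, the law under $\rho_t$ of the vector $q^*(s,\cdot)$.*

This includes the dependence between actions at the same state. The optimistic and posterior exploration rules of [1], run on exact Q-posteriors, are marginal agents.

**Definition 3.2** (Pairwise agent). *At each step $t$, a* pairwise agent *has access to $G_t(z,z')=\mathbb E_t[q^*(z)q^*(z')]$ for all $z,z'$ in a common layer.*

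Three entries of $G_t$ determine the distance

$$d_t(z,z')=\big(\mathbb E_t[(q^*(z)-q^*(z'))^2]\big)^{1/2}.$$

The $L^2$-Wasserstein distance between the two Q-posteriors is the infimum of the same expression over all couplings.

### 3.2 Exact Marginals Do Not Suffice

**Theorem 3.1.** *There is $c>0$ such that the following holds for all sufficiently large $H\equiv1\pmod 8$. For every marginal agent there is a prior with $\Gamma\le H$, supported on block MDPs with $H-1$ actions and $\mathcal O(H^3)$ latent states per layer, such that:*

1. *$\mathbb E[v^*(s_1)]\ge0.49$;*
2. *with probability at least $1-2^{-cH}$, the agent collects no reward in the first $2^{cH}$ episodes.*

*In particular, $\mathrm{Reg}(T)\ge T/3$ for $T\le2^{cH}$.*

A plain combination lock would not prove this, since its dead ends have zero posterior variance. We instead hide a prize in one of polynomially many boxes, whose probabilities lie on geometrically decreasing scales. At each fork, the agent gives up either one likely box or two boxes that are half as likely. The two choices have the same Q-posterior, but repeated wrong choices lead to exponentially unlikely boxes. At that scale, a tiny uncertainty about the meaning of each new observation keeps the choices indistinguishable for exponentially long.

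The prior in Theorem 3.1 depends on the agent. For efficient agents, one publicly known prior suffices.

**Corollary 3.1.** *Assume that pseudorandom functions exist [24]. For each $H$ as above, there is an explicit prior on such block MDPs, with $\Gamma\le2H$ and $\mathbb E[v^*(s_1)]\ge0.49$, with the following property. Every $\mathrm{poly}(H)$-time agent that knows the prior and receives the exact posterior of $q^*(S_t,\cdot)$ at its current state collects a reward only with negligible probability.*

### 3.3 Summarizing Experience via Centers

Second moments let the agent relate a new pair to a few stored pairs, which we call *centers*. Each layer starts with a dummy center, whose $q^*$-value is zero by convention. The *residual* at step $t$ is

$$\delta_t=\min_{\lambda\in\Lambda}\ \mathbb E_t\Big[\Big(q^*(Z_t)-\sum_c\lambda_c\,q^*(c)\Big)^2\Big]\in[0,1],\tag{1}$$

where $c$ ranges over the current centers in the layer of $Z_t$. We use two choices of $\Lambda$.

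- In the *nearest rule*, $\Lambda$ consists of the standard basis vectors, so $\delta_t=\min_c d_t(Z_t,c)^2$.
- In the *linear rule*, $\Lambda=\{\lambda:\|\lambda\|_1\le B\}$ with $B^2=d\log_2(1+dT^2H)$.

Given a parameter $f\ge1$, the pair $Z_t$ becomes a center with probability $\delta_t/f$. The coin is tossed before the transition is observed. Let $K$ be the total number of centers created.

**Lemma 3.1.** *However the agent chooses its actions, $\mathbb E\sum_t\delta_t=f\,\mathbb E K$. Moreover:*

1. *if $\rho$ is supported on MDPs of width $n$, the nearest rule gives $\mathbb EK=\mathcal O(nH\log(2TH)+\Gamma/f)$;*
2. *if $\rho$ is supported on MDPs of rank $d$, the linear rule with $f=1$ gives $\mathbb EK=\widetilde{\mathcal O}(d(H+\Gamma))$.*

The reason is that two pairs with the same true dynamics can be far apart in $d_t$ only if the posterior is unsure about the *one-step* dynamics of one of them. Uncertainty about the distant future affects both equally and cancels. One-step uncertainty at visited pairs is in turn bounded by the entropy of the prior.

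## 4 Pairwise Q-Learning

*Pairwise Q-Learning* (PQL) runs optimistic Q-learning on the centers. Each center $c$ has a value $U(c)$, initially $1$, and a counter $N(c)$, initially $0$. Given $\tau>0$, set

$$\alpha_i=\frac{H+1}{H+i},\qquad b_i=\frac{(|\mathcal A|+2)\tau}{i}.$$

---

**Algorithm 1: Pairwise Q-Learning.** At step $t$, in layer $h$ of episode $k$:

1. For each action $a$, let $c_t(a)$ be the center of layer $h$ nearest to $(S_t,a)$ in $d_t$. Set $W_t=\max_aU(c_t(a))$ and $\Delta_t(a)=W_t-U(c_t(a))$.
2. If $h=1$, set $\kappa_t=k/\tau$. Otherwise, with $i=N_{t-1}$, set $\kappa_t=i/\tau$ and update
$$U(c_{t-1})\leftarrow(1-\alpha_i)U(c_{t-1})+\alpha_i(R_{t-1}+W_t+b_i).$$
3. Fix an action with $\Delta_t(a)=0$. Give every other action probability $p_t(a)=1/(|\mathcal A|+\kappa_t\Delta_t(a))$, and give the fixed action the remainder. Draw $A_t\sim p_t$.
4. Set $c_t=c_t(A_t)$, increment $N(c_t)$, and call its new value $N_t$. Make $Z_t$ a center with probability $\delta_t/f$, using the nearest rule.
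5. Play $A_t$. If $h=H$, update $U(c_t)$ as in line 2, with $i=N_t$ and target $R_t+b_i$.

---

The distance $d_t$ controls errors only in mean square, so a rare event can make an unplayed action much better than its center. Line 3 protects against this by inverse-gap weighting [18, 19]. Its parameter $\kappa_t$ is proportional to the counter of the *previous* center. This cancels the learning rate with which errors at $S_t$ flow back into that center, and it is what gives the $\sqrt T$ rate.

## 5 Theoretical Analysis

**Theorem 5.1.** *Let $\rho$ be any finitely supported prior of entropy at most $\Gamma$ on MDPs of width $n$. With $f=\max\{1,\Gamma/(nH)\}$ and $\tau=\sqrt{fHT/|\mathcal A|}$, PQL satisfies*

$$\mathrm{Reg}(T)=\mathcal O\Big(H\sqrt{|\mathcal A|\,n\,(nH+\Gamma)\,T}\ \log^2(2TH)\Big).$$

*In expectation, it stores $\widetilde{\mathcal O}(nH)$ centers and uses $\widetilde{\mathcal O}(|\mathcal A|nH)$ entries of $G_t$ and arithmetic operations per step.*

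The exponent of $T$ is optimal, since two-armed bandits are a special case. On the priors of Theorem 3.1 and Corollary 3.1, PQL reaches average regret $0.01$ after $\mathrm{poly}(H)$ episodes.

For low-rank MDPs we use the linear rule. Its coefficients may be negative, which breaks the monotonicity on which optimistic Q-learning relies. We therefore search over the values of the centers directly.

Let $\Theta=\{0,\frac1{TH},\dots,1\}^{TH}$. The $i$-th coordinate of $\theta\in\Theta$ is a guess for $q^*$ at the $i$-th center created. The algorithm runs $I$ rounds of $Hm$ episodes each, so $T=IHm$, and it has a parameter $\beta>0$.

---

**Algorithm 2.** Create centers throughout by the linear rule with $f=1$. Let $p_1$ be uniform on $\Theta$. In round $j$:

1. Let $\lambda^j(z)$ be a minimizer in (1) for the pair $z$, using the moments and centers available at the start of the round. Let $q^j_\theta(z)$ be $\sum_c\lambda^j_c(z)\theta_c$ clipped to $[0,1]$, with dummy centers omitted. Let $v^j_\theta$ and $\pi^j_\theta$ be its greedy value and greedy policy.
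2. Draw $\theta_j\sim p_j$. For each $h$, run $m$ episodes that follow $\pi^j_{\theta_j}$ before layer $h$ and act uniformly from layer $h$ on. From their layer-$h$ transitions $(s_i,a_i,r_i,s_i')$, form
$$\widehat{\mathcal E}_{j,h}(\theta)=\frac{|\mathcal A|}m\sum_{i=1}^m\mathbb 1\{a_i=\pi^j_\theta(s_i)\}\big(q^j_\theta(s_i,a_i)-r_i-v^j_\theta(s_i')\big).$$
3. Set $\ell_j(\theta)=\sum_h\widehat{\mathcal E}_{j,h}(\theta)^2/(4H|\mathcal A|^2)\in[0,1]$. With $V_j(\theta)$ the value of $v^j_\theta$ at the initial state, update
$$p_{j+1}(\theta)\propto p_j(\theta)\exp\big(-\ell_j(\theta)+\beta V_j(\theta)\big).$$

Output $\widehat\pi=\pi^j_{\theta_j}$ for a uniformly random $j$. This policy is evaluated from the moments of round $j$.

---

**Theorem 5.2.** *Let $\rho$ be any finitely supported prior of entropy at most $\Gamma$ on MDPs of rank $d$, and let $\epsilon\in(0,1)$. With the parameters given in Appendix B.3, Algorithm 2 uses*

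$$T=\widetilde{\mathcal O}\big(d^3|\mathcal A|^5H^7(H+\Gamma)/\epsilon^4\big)$$

*episodes and polynomially many second moments, and $\mathbb E[v^*(s_1)-v_{\widehat\pi}(s_1)]\le\epsilon$.*

Width $n$ implies rank $n$. So, by Theorem 3.1, no marginal agent has a polynomial guarantee in either class.

## 6 Related Works

**Value posteriors.** Per-pair posteriors go back to Bayesian Q-learning [2]. They have been propagated by variance recursions [3, 4] and by barycenters [1]. The closest negative result in this line is due to Janz et al. [5]. They show that sampling from factorized distributions, symmetric around a common value at each state, fails on a binary tree, and they advocate modeling covariances. Their result concerns one exploration rule in a tabular problem, whereas Theorem 3.1 covers every agent and exact posteriors. The importance of joint predictions is also argued in [8]. Posterior sampling [6, 7] uses a joint sample over all states, which is a much richer summary than $G_t$.

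**Oracles for rich observations.** Algorithms for block and low-rank MDPs usually optimize over a given class of decoders, features or value functions [11, 12, 13, 14]. Golowich, Moitra and Rohatgi [9] show, under cryptographic assumptions, that a regression oracle does not make block MDPs tractable. Corollary 3.1 is in their spirit. Rohatgi and Foster [10] show that regression on two contexts is a minimal oracle for reward-free exploration in block MDPs. Their separation between one and two contexts is the closest analogue of ours. The oracles differ: theirs fit labels chosen by the learner, while ours describe only $q^*$, already include optimal planning, and accept no auxiliary learning task.

**Tools.** Random creation of centers is Meyerson's rule for online facility location [17], used here with a metric that moves with the posterior. The learning rate and regrouping argument come from [15], and optimistic Q-learning with a fixed aggregation was analyzed in [16]. Algorithm 2 combines the average Bellman errors of [14] with optimistic exponential weights [20, 21] and the trace inequality of [22]. Its new ingredient is the hypothesis class supplied by Lemma 3.1.

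## 7 Discussion and Conclusions

In block and low-rank MDPs, exact per-state value posteriors do not guarantee efficient exploration, while second moments across states do. The obstacle to extending WQL's guarantee to rich observations is therefore not only the accuracy of its Q-posteriors. A general guarantee must also use information that relates different states.

Our guarantees are Bayesian and episodic. They depend on the entropy of a prior over whole models, and they leave aside the cost of computing posterior moments. The lower bound does not apply to an agent with other access to the problem, such as a suitable function class over which it can optimize. We do not know whether a pairwise agent can learn low-rank MDPs in polynomial time, or with $\sqrt T$ regret.

## Index of the Appendix

- Appendix A proves Theorem 3.1 and Corollary 3.1. Its notation is local.
- Appendix B proves Lemma 3.1 and Theorems 5.1 and 5.2.

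## A The Lower Bound

### A.1 Construction

Let $m=4J$, $H=2m+1$ and $\mathcal A=\{1,\dots,2m\}$. The hidden parameter $\omega$ is either a *box* or a *tag*.

- The boxes are the pairs $(j,i)$ with $1\le j\le J$ and $1\le i\le2m$. Box $(j,i)$ has probability $w_j=2^{-j}/(4m)$.
- The tags are the integers $1,\dots,N$, where $N=2m(2^J+1)$. Each has probability $w_J$.

The boxes have total mass $(1-2^{-J})/2$ and the tags have total mass $(1+2^{-J})/2$. The entropy is at most $\ln(2mJ+N)\le H$.

**Nodes.** A node is a label that names a set of boxes:

$$\mathrm{Free}(j,k)=\{(j,i):i>2k\}\cup\{(j',i):j'>j\},\qquad \mathrm{Held}(j,i,k)=\{(j,i)\}\cup\mathrm{Free}(j+1,k),$$

with $\mathrm{Free}(J+1,k)=\emptyset$. The node in layer 1 is $\mathrm{Free}(1,0)$, the set of all boxes. Nodes move as follows, and we retain only those that are reachable.

- In an odd layer $h<H$, action $a$ takes $\mathrm{Free}(j,k)$, for $j\le J$, to $\mathrm{Held}(j,\max\{a,2k+1\},0)$. All other nodes stay unchanged.
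- In an even layer, $\mathrm{Held}(j,i,k)$ is a *fork of level $j$*. The move *keep* leads to $\mathrm{Held}(j,i,k+1)$, and the move *drop* leads to $\mathrm{Free}(j+1,k)$. The empty node stays empty.

In layer $2r$, every nonempty node is a fork with $k\le r-1\le m-1$. It follows from the definitions that **every node before layer $H$ is the union of its successors**.

**States.** A state is a triple $s=(h,\text{node},y)$. The tag $y$ is drawn uniformly and afresh at each step, except that $y=0$ in layer 1. Each later layer also has an absorbing state with zero reward. A labeling $b$ assigns a bit to every state. At a fork, the actions of parity $b(s)$ mean keep, and the others mean drop.

**The MDP $M_{\omega,b}$.** If $y\ne\omega$, the node moves as above. The reward is zero, except in layer $H$, where it is $\mathbb 1\{\omega\in\text{node}\}$. If $y=\omega$, the process is absorbed and the reward is one, except that keep at a fork of level $J$ pays zero.

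This is a block MDP with latent state $(h,\text{node},b(s),\mathbb 1\{y=\omega\})$, which takes $\mathcal O(H^3)$ values per layer. Let $\rho^b$ be the law of $M_{\omega,b}$ for fixed $b$.

### A.2 The Q-Posteriors Are Symmetric

Backward induction gives the optimal values at $s=(h,\text{node},y)$.

- If $\omega$ is a box, the union property shows that $q^*(s,a)$ is the indicator that $\omega$ lies in the successor node, or in the current node when $h=H$. Thus $\mathbb E[v^*(s_1)]\ge(1-2^{-J})/2$.
- If $\omega=y$, then $q^*(s,a)=1$, except that keep at a fork of level $J$ has value $0$. In all cases $v^*(s)=1$.
- If $\omega$ is another tag, then $q^*(s,a)=1-(1-1/N)^{H-h}$ for every $a$.

So $q^*(s,\cdot)$ depends on $b$ only through $b(s)$, and only at forks.

**Lemma A.1.** *Let $Y$ be a set of tags, and condition $\omega$ on $\omega\notin Y$. If the tag of $s$ is not in $Y$, the law of $q^*(s,\cdot)$ does not depend on $b$.*

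*Proof.* Consider a fork $\mathrm{Held}(j,i,k)$ with tag $y\notin Y$. The values of (keep, drop) equal $(1,0)$ exactly when $\omega=(j,i)$, which has prior mass $w_j$.

If $j<J$, they equal $(0,1)$ exactly when $\omega\in\{(j+1,2k+1),(j+1,2k+2)\}$, which has mass $2w_{j+1}=w_j$. If $j=J$, they equal $(0,1)$ exactly when $\omega=y$, which has mass $w_J$.

In all other cases the two values coincide. The conditioning rescales these masses equally, so exchanging keep and drop preserves the law. ∎

Call a history *quiet* if it contains no reward and no absorbing state, and each completed episode ended at the empty node. Let $Y$ be the set of tags of the states at which the agent has already acted. A quiet history has likelihood zero for $\omega\in Y$ and the same likelihood for every other $\omega$. Hence its posterior is the prior conditioned on $\omega\notin Y$.

### A.3 Proofs of Theorem 3.1 and Corollary 3.1

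*Proof of Theorem 3.1.* Draw $b$ uniformly. Define an *ideal process* that does not involve $\omega$: nodes move according to $b$, rewards are zero, and the agent's tables are computed from the prior conditioned on $\omega\notin Y$. Run the real and ideal processes with the same tags and the same internal randomness. They agree until $\omega$ is drawn as a tag or an episode reaches layer $H$ at a nonempty node.

Condition on the sequence of tags, and suppose that the drawn tags are distinct. By Lemma A.1, everything the agent has seen in the ideal process before acting at a fork $s$ depends on $b$ only through states whose tags are in $Y$. The bit $b(s)$ is independent of those bits. So each fork results in a drop with conditional probability $1/2$.

An episode meets a fork in each of its $m$ even layers unless its node is already empty, and $J$ drops make the node empty. By Hoeffding's inequality, it ends at a nonempty node with probability at most

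$$\Pr(\mathrm{Bin}(4J,1/2)<J)\le e^{-J/2}.$$

Adding the probabilities of drawing $\omega$ and of repeating a tag, the real process yields a reward within $T$ episodes with probability at most

$$\frac{TH}{N}+\frac{(TH)^2}{N}+Te^{-J/2}.$$

For $T\le2^{J/3}$ this is $2^{-\Omega(H)}$. The bound holds on average over $b$, and hence for some fixed prior $\rho^b$. ∎

*Proof of Corollary 3.1.* Let $b$ be a pseudorandom function with a uniform $H$-bit key, and include the key in the prior. On a quiet history, the likelihood is a function of $\omega$ times a function of the key, so the two remain independent.

By Lemma A.1, the posterior of $q^*(S_t,\cdot)$ at a state with a fresh tag is the same for every key. The same holds at the initial state, which is not a fork. By the formulas in Appendix A.2, this posterior can be computed in polynomial time from the layer, the node and the number of excluded tags.

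Thus, until a tag repeats, the ideal process can be simulated in polynomial time with query access to $b$. For uniformly random $b$, an episode ends at a nonempty node with negligible probability. The same must hold for pseudorandom $b$, since otherwise the simulation would distinguish the two. The coupling with the real process completes the proof. ∎

## B Proofs of the Upper Bounds

We use two standard inequalities for probability vectors:

$$\mathrm{TV}(P,P')\le\|\sqrt P-\sqrt{P'}\|_2,\qquad\|\sqrt P-\sqrt{P'}\|_2^2\le\mathrm{KL}(P\|P').$$

### B.1 The Number of Centers

Set $\eta=(TH)^{-1/2}$. For the nearest rule, put $B=1$ and $n_0=n$. For the linear rule, put $n_0=B^2$.

**Lemma B.1.** *Fix $M$ and a sequence of at most $T$ pairs in one layer. One can mark at most $n_0$ terms so that every unmarked term $z$ satisfies*

$$\Big\|\mathcal P_M(z)-\sum_i\lambda_i\mathcal P_M(z_i)\Big\|_1\le\eta$$

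*for some $\lambda\in\Lambda$ supported on earlier terms $z_i$.*

*Proof.* For width $n$, mark the first occurrence of each value of $\mathcal P_M$.

For rank $d$, choose a basis of maximal volume among the vectors $\mathcal P_M(z)$ of the layer [23]. By Cramer's rule, the coordinates $\phi(z)$ in this basis lie in $[-1,1]^d$. Let $\mu=\eta^2/d$, and let $\Sigma$ be $\mu\,\mathrm{Id}$ plus the sum of $\phi_i\phi_i^\top$ over the terms marked so far. Mark the next term if $\phi^\top\Sigma^{-1}\phi>1$.

Each mark at least doubles $\det\Sigma$, which starts at $\mu^d$ and never exceeds $(\mu+T)^d$. So there are at most $d\log_2(1+T/\mu)=n_0$ marks.

For an unmarked term, put $\lambda_i=\phi_i^\top\Sigma^{-1}\phi$ on the earlier marked terms, and $u=\sqrt\mu\,\Sigma^{-1}\phi$. Then

$$\phi=\sum_i\lambda_i\phi_i+\sqrt\mu\,u,\qquad\|\lambda\|_2^2+\|u\|_2^2=\phi^\top\Sigma^{-1}\phi\le1.$$

Hence $\|\lambda\|_1\le\sqrt{n_0}=B$, and the error is at most $\sqrt\mu\,\|u\|_1\le\eta$. ∎

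*Proof of Lemma 3.1.* The identity $\mathbb E\sum_t\delta_t=f\,\mathbb EK$ follows from the creation rule. We bound $\mathbb EK$ in four steps.

**One-step uncertainty.** Write $g_M(z)=\sqrt{\mathcal P_M(z)}$, a unit vector. Let

$$\bar g_u(z)=\mathbb E_u\,g_M(z),\qquad\nu_u(z)=\mathbb E_u\|g_M(z)-\bar g_u(z)\|^2,\qquad\sigma_t^2=\nu_t(Z_t)\le1.$$

Let $\bar{\mathcal P}_t$ be the posterior mean of $\mathcal P_M(Z_t)$. Since the mean minimizes expected squared distance,

$$\sigma_t^2\le\mathbb E_t\big\|g_M(Z_t)-\sqrt{\bar{\mathcal P}_t}\big\|^2\le\mathbb E_t\,\mathrm{KL}\big(\mathcal P_M(Z_t)\,\|\,\bar{\mathcal P}_t\big).$$

The right side is the expected decrease in posterior entropy at step $t$. Therefore

$$\mathbb E\sum_t\sigma_t^2\le\Gamma.\tag{2}$$

**From dynamics to values.** With $M$ the true MDP, define

$$e_u(z)^2=\mathbb E_{M'\sim\rho_u}\|g_{M'}(z)-g_M(z)\|^2=\nu_u(z)+\|\bar g_u(z)-g_M(z)\|^2.$$

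For each $M'$, let $\psi_{M'}(r,s')=\min\{1,r+v^*_{M'}(s')\}$. Then $q^*_{M'}(z)=\langle\mathcal P_{M'}(z),\psi_{M'}\rangle$, and this differs from $\langle\mathcal P_M(z),\psi_{M'}\rangle$ by at most $\|g_{M'}(z)-g_M(z)\|$.

Suppose that $\|\mathcal P_M(Z_t)-\sum_c\lambda_c\mathcal P_M(c)\|_1\le\eta$ for some $\lambda\in\Lambda$ on the current centers. The triangle inequality in $L^2(\rho_t)$, with $M$ and $\lambda$ held fixed, gives

$$\sqrt{\delta_t}\le e_t(Z_t)+\sum_c|\lambda_c|\,e_t(c)+\eta.\tag{3}$$

**Stable steps.** Call step $t$ *stable* if $e_u(Z_t)\le5\sigma_t$ for all $u\ge t$. Condition on $\mathcal F_t$, $A_t$ and the creation coin. The law of $M$ is still $\rho_t$.

The conditional variances $\nu_u(Z_t)$, $u\ge t$, form a nonnegative supermartingale. They therefore exceed $8\sigma_t^2$ at some time with probability at most $1/8$.

The vectors $\bar g_u(Z_t)$, followed by $g_M(Z_t)$, form a martingale. By Doob's inequality, some term is farther than $2\sigma_t$ from $\bar g_t(Z_t)$ with probability at most $1/4$.

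Outside these two events, $e_u(Z_t)^2\le8\sigma_t^2+16\sigma_t^2$ for all $u\ge t$, so the step is stable. Hence the expected number of centers created at unstable steps is at most $\mathbb EK/2$.

**Counting.** Put $x_t=\max\{\sigma_t,\eta\}$. Group the centers created at stable steps by their layer and by the dyadic interval containing $x_t$. There are at most $H(1+\log_2(1/\eta))$ groups. Apply Lemma B.1 to each group, in order of creation.

Suppose that an unmarked center is created at step $t$. Every earlier center $c$ of its group satisfies $e_t(c)\le10x_t$, so (3) gives $\sqrt{\delta_t}\le16Bx_t$. This last condition is determined before the creation coin is tossed. By (2), the expected number of centers created at steps satisfying it is at most

$$\frac{256B^2}{f}\,\mathbb E\sum_tx_t^2\le\frac{256B^2(\Gamma+1)}f.$$

Adding the unstable, marked and unmarked centers gives

$$\mathbb EK\le\tfrac12\mathbb EK+n_0H\big(1+\log_2(1/\eta)\big)+256B^2(\Gamma+1)/f.$$

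Both claims follow. ∎

### B.2 Regret of Pairwise Q-Learning

#### B.2.1 Learning Rate

Let $\alpha_N^i=\alpha_i\prod_{l=i+1}^N(1-\alpha_l)$. Since $\alpha_1=1$, these weights sum to one over $i=1,\dots,N$. Also, $i\alpha_N^i\le i\alpha_i\le2H$. Lemma 4.1 of [15] gives

$$\sum_{i=1}^N(\alpha_N^i)^2\le\frac{2H}N,\qquad\sum_{N\ge i}\alpha_N^i=1+\frac1H.$$

Define the aggregation errors

$$\xi_t(a)=q^*(S_t,a)-q^*(c_t(a)),\quad\xi_t=\xi_t(A_t),\quad\chi_t=\sum_ap_t(a)\xi_t(a)^2,\quad\Xi=\sum_t(\xi_t^2+\chi_t).$$

Given $\mathcal F_t$, the MDP has law $\rho_t$ and is independent of $A_t$. Thus $\mathbb E\xi_t^2=\mathbb E\chi_t=\mathbb E\delta_t$, and

$$\mathbb E\,\Xi=2f\,\mathbb EK.\tag{4}$$

Let $\varepsilon_t=R_t+v^*(S_t')-q^*(Z_t)$ and $X_t=W_t-v^*(S_t)$. Write $X_t^+=X_{t+1}$ before the last layer and $X_t^+=0$ in the last layer. If a center $c$ has been updated for the steps $t_1<\dots<t_N$, with $N\ge1$, then

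$$U(c)-q^*(c)=\sum_{i=1}^N\alpha_N^i\big(\varepsilon_{t_i}+\xi_{t_i}+X_{t_i}^++b_i\big).\tag{5}$$

Index the centers by order of creation. Each assignment $c_t$ is made before the transition. So, given $M$, the $\varepsilon_{t_i}$ are martingale differences, each confined to an interval of length one. We set them to zero for visits that never occur.

Put $\iota=\ln(4T^3H^2)$. Apply the Azuma–Hoeffding inequality and a union bound over at most $2TH$ centers and $N\le T$. With probability at least $1-1/(TH)$, for all centers and all $N$,

$$\Big|\sum_{i=1}^N\alpha_N^i\varepsilon_{t_i}\Big|\le\sqrt{\frac{H\iota}N}\le\frac\tau N+\frac{H\iota}{4\tau}.\tag{6}$$

#### B.2.2 Approximate Optimism

**Lemma B.2.** *Let $D=\min\{1,(H^2\iota+H\Xi)/\tau\}$. On the event (6), for every $t$,*

$$Y_t:=X_t+D+\frac{|\mathcal A|}{\kappa_t}+\frac{\kappa_t\chi_t}4\ge0.$$

*Proof.* Let $D_h$ be the largest value of $(q^*(c)-U(c))_+$ over all times and all centers of layer $h$, and let $D_{H+1}=0$. Since $U\ge0$, we have $D_h\le1$.

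Let $a$ be optimal at a state $S_t$ of layer $h$. Then

$$v^*(S_t)=q^*(c_t(a))+\xi_t(a)\le W_t-\Delta_t(a)+D_h+\frac1{\kappa_tp_t(a)}+\frac{\kappa_tp_t(a)\xi_t(a)^2}4.$$

Every action, including the greedy one, has $1/p_t(a)\le|\mathcal A|+\kappa_t\Delta_t(a)$. Therefore

$$X_t\ge-D_h-\frac{|\mathcal A|}{\kappa_t}-\frac{\kappa_t\chi_t}4.\tag{7}$$

Now apply (5) to a center of layer $h$. Since $\kappa_{t_i+1}=i/\tau$ for $h<H$,

$$\xi_{t_i}\ge-\frac\tau i-\frac{i\,\xi_{t_i}^2}{4\tau},\qquad X_{t_i}^+\ge-D_{h+1}-\frac{|\mathcal A|\tau}i-\frac{i\,\chi_{t_i+1}}{4\tau},$$

where the $\chi$ term is absent for $h=H$. After covering the terms in $\tau/i$, the bonus $b_i$ leaves $\tau/i\ge\tau/N$. This covers the term $\tau/N$ in (6). Using $i\alpha_N^i\le2H$, we obtain

$$D_h\le D_{h+1}+\frac{H\iota}{4\tau}+\frac H{2\tau}\Big(\sum_{t\text{ in layer }h}\xi_t^2+\sum_{t\text{ in layer }h+1}\chi_t\Big).$$

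Centers not yet updated have $U=1$ and do not affect $D_h$. Summing over layers gives $D_h\le D$, and (7) proves the claim. ∎

#### B.2.3 Proof of Theorem 5.1

Work on the event (6). Let $\mathrm{gap}_t=v^*(S_t)-q^*(Z_t)$ and $\Delta_t=\Delta_t(A_t)$. With $U$ read at the time of play,

$$X_t+\mathrm{gap}_t=\big(U(c_t)-q^*(c_t)\big)+\Delta_t-\xi_t.\tag{8}$$

We sum (8) over the $T$ steps of layer $h$. Let $K_h$ be the number of centers in this layer, including the dummy. First uses of centers contribute at most $K_h$ to the sum of the bracketed terms. For all other uses, apply (5) and (6) with $N=N_t-1\ge N_t/2$. After regrouping, the bracketed terms sum to at most

$$K_h+\sum_t\Big(\frac{2\tau}{N_t}+\frac{H\iota}\tau\Big)+\sum_tw_t\big(\xi_t+X_t^++b_{N_t}\big),$$

where $0\le w_t\le1+1/H$ and $\sum_tw_t\ge T-K_h$.

Let $y_h$ be the sum of $Y_t$ over layer $h$, and let $y_{H+1}=TD$. Since $Y_t\ge0$ and $X_t\le Y_t-D$,

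$$\sum_tw_tX_t^+\le(1+1/H)\,y_{h+1}-D(T-K_h).$$

Substituting into (8) and using $D\le1$ gives

$$y_h+\sum_t\mathrm{gap}_t\le(1+1/H)\,y_{h+1}+2K_h+\sum_tu_t,$$

where the sums are over layer $h$ and

$$u_t=\frac{2\tau}{N_t}+\frac{H\iota}\tau+3|\xi_t|+2b_{N_t}+\Delta_t+\frac{|\mathcal A|}{\kappa_t}+\frac{\kappa_t\chi_t}4.$$

Multiply by $(1+1/H)^{h-1}$ and sum over $h$. Since $y_1\ge0$ and the gaps are nonnegative, we get, with sums now over all steps,

$$\sum_t\mathrm{gap}_t\le e\Big(TD+2(K+H)+\sum_tu_t\Big).$$

The right side is nonnegative, and the failure of (6) adds at most one to the expected regret. To take expectations, use (4) together with

$$|\xi_t|\le\frac\tau{N_t}+\frac{T\xi_t^2}\tau,\qquad\kappa_t\le\frac T\tau,\qquad\mathbb E[\Delta_t\mid\mathcal F_t]\le\frac{|\mathcal A|}{\kappa_t},$$

and the harmonic-sum bounds

$$\sum_t\frac1{N_t}\le(K+H)\iota,\qquad\sum_t\frac1{\kappa_t}\le\tau(K+H+1)\iota.$$

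This yields

$$\mathrm{Reg}(T)=\mathcal O\Big((1+|\mathcal A|\tau\iota)(\mathbb EK+H)+\frac T\tau\big(H^2\iota+Hf\,\mathbb EK\big)\Big).$$

For the stated $f$, Lemma 3.1 gives $\mathbb EK=\mathcal O(nH\iota)$. For the stated $\tau$, the regret is then $\mathcal O(\iota^2nH\sqrt{fH|\mathcal A|T})$. Since $fnH\le nH+\Gamma$, this is the claimed bound. Each step compares $|\mathcal A|$ pairs with at most $K+1$ centers, which gives the computational claim. ∎

### B.3 Proof of Theorem 5.2

Let $\theta^*\in\Theta$ round the true values of the $K$ centers to the grid, with its other coordinates arbitrary. Put $\zeta^j=q^j_{\theta^*}-q^*$. This function is determined by $M$ and the history at the start of round $j$. Let $\Xi_j$ be the sum of $\zeta^j(Z_t)^2$ over the $H^2m$ steps of that round.

**Approximation error.** At most $H^2mK$ steps come after the creation of a center within their own round. Each contributes at most one to $\sum_j\Xi_j$.

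Consider any other step $t$, in a round that starts at step $t_j$. The centers are the same at $t$ and at $t_j$, and this event is $\mathcal F_t$-measurable. Put $k_t=\mathrm{KL}(\rho_t\|\rho_{t_j})$. For any function $F$ of the MDP with $|F|\le2B$,

$$\big|\|F\|_{L^2(\rho_t)}-\|F\|_{L^2(\rho_{t_j})}\big|\le2B\,\|\sqrt{\rho_t}-\sqrt{\rho_{t_j}}\|_2\le2B\sqrt{k_t}.$$

The error inside the square in (1) is bounded by $1+B\le2B$. Apply the inequality to the minimizers at times $t_j$ and $t$. It shows that the error of $\lambda^j(Z_t)$ has $L^2(\rho_t)$-norm at most $\sqrt{\delta_t}+4B\sqrt{k_t}$. Rounding adds at most $B/(TH)$, and clipping cannot increase the error. Hence

$$\mathbb E[\zeta^j(Z_t)^2\mid\mathcal F_t,A_t]\le3\big(\delta_t+16B^2k_t+B^2/(TH)^2\big).$$

The expectation of $k_t$ is at most the expected decrease in posterior entropy during the round. So $\mathbb E\sum_tk_t\le H^2m\Gamma$. Together with Lemma 3.1, this gives

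$$\mathbb E\sum_j\Xi_j=\widetilde{\mathcal O}\big(H^2m\,d(H+\Gamma)\big).\tag{9}$$

**Loss of $\theta^*$.** In $\widehat{\mathcal E}_{j,h}(\theta^*)$, split each temporal difference as

$$\big(q^*(s_i,a_i)-r_i-v^*(s_i')\big)+\zeta^j(s_i,a_i)+\big(v^*(s_i')-v^j_{\theta^*}(s_i')\big).$$

Condition on $M$, the earlier rounds and $\theta_j$. The first terms, multiplied by their indicators, are independent, centered and bounded by one. The square of the third term is at most $\max_a\zeta^j(s_i',a)^2$. Since the next action is uniform, this maximum is at most $|\mathcal A|$ times the expected value of $(\zeta^j)^2$ at the next pair played. Using $(x+y+z)^2\le3(x^2+y^2+z^2)$ and Jensen's inequality,

$$\mathbb E\,\ell_j(\theta^*)\le\frac{1+2|\mathcal A|\,\mathbb E\,\Xi_j}m.\tag{10}$$

Likewise, the first action is uniform in $m$ episodes of the round. Using $x\le\beta/4+x^2/\beta$,

$$\mathbb E\big[v^*(s_1)-V_j(\theta^*)\big]\le\frac\beta4+\frac{|\mathcal A|\,\mathbb E\,\Xi_j}{\beta m}.\tag{11}$$

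**Exponential weights.** Let $\bar\ell_j$ and $\bar V_j$ be the means of $\ell_j$ and $V_j$ under $p_j$. The Cauchy–Schwarz inequality, the bound $e^{-2x}\le1-2x/3$ on $[0,1]$, and Hoeffding's lemma give

$$\ln\mathbb E_{\theta\sim p_j}e^{-\ell_j(\theta)+\beta V_j(\theta)}\le-\bar\ell_j/3+\beta\bar V_j+\beta^2/4.$$

The left sides sum over $j$ to $\ln\mathbb E_{\theta\sim p_1}\exp\sum_j(-\ell_j(\theta)+\beta V_j(\theta))$. The vectors that agree with $\theta^*$ in the first $K$ coordinates have $p_1$-mass $(TH+1)^{-K}$, and they share its values of $\ell_j$ and $V_j$. Thus, on every sample path,

$$\sum_j\Big(V_j(\theta^*)-\bar V_j+\frac{\bar\ell_j}{3\beta}\Big)\le\frac{K\ln(TH+1)+\sum_j\ell_j(\theta^*)}\beta+\frac{I\beta}4.\tag{12}$$

**Decoupling.** Condition on $M$ and the history before round $j$. Let $\mathcal E_h(\theta,\theta')$ be the expectation of $v^j_\theta(s)-r-v^j_\theta(s')$, where the layer-$h$ state $s$ is reached by $\pi^j_{\theta'}$ and the action at $s$ is $\pi^j_\theta(s)$. Telescoping gives

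$$V_j(\theta)-v_{\pi^j_\theta}(s_1)=\sum_h\mathcal E_h(\theta,\theta).$$

The laws of $s$ under all policies lie in a space of dimension at most $d$. So the matrix with entries $\sqrt{p_j(\theta)p_j(\theta')}\,\mathcal E_h(\theta,\theta')$ has rank at most $d$, and its trace is at most $\sqrt d$ times its Frobenius norm.

Given $\theta_j$, the estimate $\widehat{\mathcal E}_{j,h}(\theta)$ has mean $\mathcal E_h(\theta,\theta_j)$. Its second moment is therefore at least $\mathcal E_h(\theta,\theta_j)^2$. Summing over $h$ with the Cauchy–Schwarz inequality, and then removing the conditioning,

$$\mathbb E\big[\bar V_j-v_{\pi^j_{\theta_j}}(s_1)\big]\le\sqrt{4dH^2|\mathcal A|^2\,\mathbb E\bar\ell_j}\le\frac{\mathbb E\bar\ell_j}{3\beta}+3\beta dH^2|\mathcal A|^2.\tag{13}$$

**Choice of parameters.** Combining (10)–(13) and averaging over rounds gives

$$\mathbb E\big[v^*(s_1)-v_{\widehat\pi}(s_1)\big]\le\frac{\mathbb EK\,\ln(TH+1)+3|\mathcal A|\,\mathbb E\sum_j\Xi_j/m}{\beta I}+\frac1{\beta m}+4\beta dH^2|\mathcal A|^2.$$

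By (9) and Lemma 3.1, the first numerator is $\widetilde{\mathcal O}(d|\mathcal A|H^2(H+\Gamma))$. Take

$$\beta=\frac\epsilon{8dH^2|\mathcal A|^2},\qquad m=\Big\lceil\frac4{\beta\epsilon}\Big\rceil,\qquad I=\widetilde{\mathcal O}\Big(\frac{d|\mathcal A|H^2(H+\Gamma)}{\beta\epsilon}\Big),$$

with a sufficiently large logarithmic factor in $I$. The three terms are then at most $\epsilon/4$, $\epsilon/4$ and $\epsilon/2$, and $T=IHm$ has the stated order. The algorithm needs second moments only among the centers and the pairs $(s,a)$ with $s$ visited, so it uses polynomially many. ∎
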